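\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{maintheorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ex}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Kmax}{\mathcal{K}_\alpha^*}
\newcommand{\ash}{\alpha_K^\sharp}
\newcommand{\afl}{\alpha_K^\flat}

\title{Injectivity of ReLU layers:\\ A Short Proof and a Corrected Bias Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
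Whether a ReLU layer is injective depends on its weights, its bias, and its input domain. The main theorem of Haider, Ehler, and Balazs gives one characterization in terms of each. We derive the first two from a single scalar equivalence, under weaker assumptions. The third is false as stated, so no proof of the full statement is possible: we give a planar example that meets every assumption and violates both implications. We prove the original equivalence for all connected domains, including the entire strictly convex case, and show that on bounded domains it holds exactly when the weights form a basis. For general weights, we replace the bias condition by an exact one with a three-line proof.
\end{abstract}

\section{Introduction}
The function $\relu(t)=\max(0,t)$ sends all negative numbers to zero, so a layer that uses it may fail to distinguish two inputs. Given weight vectors $\Phi=(\phi_i)_{i=1}^m$ in $\RR^n$ and a bias $\alpha\in\RR^m$, the associated \emph{ReLU layer} is
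\[
C_\alpha:\RR^n\to\RR^m,\qquad x\mapsto\big(\relu(\ip{x}{\phi_i}-\alpha_i)\big)_{i=1}^m .
\]
Haider, Ehler, and Balazs \cite{HEB24} use frame theory to decide when $C_\alpha$ is injective on a non-empty domain $K\subseteq\RR^n$. Their main theorem assumes that $\Phi$ is a frame, that $K$ is open or strictly convex (which in \cite{HEB24} includes having interior points), and that
\begin{itemize}
\item[(H)] every $x\in K$ has a unique most correlated basis, and $K$ is bias-exact for $\Phi$.
\end{itemize}
It asserts that conditions (i)--(iii) below are equivalent to each other and to
\begin{itemize}
\item[(iv)] $\alpha\le\ash$,
\end{itemize}
where the vector $\ash$ depends only on $\Phi$ and $K$. These notions are recalled in Definition~\ref{def:sharp}.

Our aim is a simple proof of this theorem. As stated, however, it is false. We therefore prove a corrected version, which needs fewer assumptions, and recover the original from it for connected domains and for bases. The following theorem collects the results.

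\begin{maintheorem}
Let $\Phi$ be a frame for $\RR^n$ and $\alpha\in\RR^m$. Let $\emptyset\ne K\subseteq\RR^n$ be open, or convex with non-empty interior. Then the following are equivalent.
\begin{itemize}
\item[(i)] $C_\alpha$ is injective on $K$.
\item[(ii)] $\Phi$ is $\alpha$-rectifying on $K$ (Def.~\ref{def:rect}, Thms.~\ref{thm:I}, \ref{thm:II}).
\item[(iii)] $K$ is contained in the finite union of polyhedra $\Kmax$ given by \eqref{eq:domain}.
\item[(iv$^*$)] $\alpha\le T_K(\alpha)$, where $T_K(\alpha)$ is the vector of bias thresholds (Def.~\ref{def:T}, Thm.~\ref{thm:bias}).
\end{itemize}
If \textup{(H)} holds as well, the original condition \textup{(iv)} behaves as follows.
\begin{itemize}
\item[(a)] If $K$ is connected or $m=n$, then $T_K(\alpha)=\ash$. Hence \textup{(i)--(iv)} are equivalent (Thm.~\ref{thm:connected}).
\item[(b)] If $K$ is bounded and $m>n$, some bias satisfies \textup{(i)--(iii)} but not \textup{(iv)} (Prop.~\ref{prop:bounded}). This case occurs, and \textup{(iv)} need not imply \textup{(i)--(iii)} either (Ex.~\ref{ex:counter}).
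\end{itemize}
\end{maintheorem}

The theorem in \cite{HEB24} ends with a sentence on approximating $\ash$ by sampling or by a polytope. We prove the two guarantees behind that sentence in Propositions~\ref{prop:sampling} and~\ref{prop:polytope}. All proofs use only elementary linear algebra, topology, and convexity.

\subsubsection*{Related work}
Spanning conditions for injectivity on $\RR^n$ go back to Bruna et al.~\cite{BSL} and Puthawala et al.~\cite{PKLDH}. Restricted domains are treated in \cite{HEB23,HEB24}, whose terminology we follow. The known proofs use two ideas: moving orthogonally to the active weights, and inspecting a point between two inputs with equal output. Versions appear in \cite{PKLDH,HEB24}, in Maillard et al.~\cite[Lemma A.1]{MBBDN}, and for saturation in Alharbi et al.~\cite[Theorem 2.1]{AFGJR}. Freeman and Haider \cite[Theorem 3.1]{FH} obtain a lower Lipschitz bound from the midpoint. The shortest proof we know is that of Xie \cite[Lemma A.1]{Xie}, which also uses the midpoint and treats generic weights, zero bias, and $K=\RR^n$.

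Neither idea is ours. Our simplification is to obtain both from one equivalence, Lemma~\ref{lem:collision}, which is akin to the classical rank criterion for the vertices of a polyhedron. We also handle boundary points by the closedness of $\Kmax$, which removes strict convexity, and our bias criterion needs no most correlated bases.

In their earlier paper, Haider et al.\ already remark that a unique maximal bias need not exist \cite[Section 3]{HEB23}. We show that assumption (H) does not remove this obstacle, and that $\ash$ itself can give a non-injective layer. We know of no earlier counterexample under (H). Statement numbers in \cite{HEB24} refer to the version dated November 2024.

\subsubsection*{Outline}
Section~\ref{sec:frames} proves the equivalence of (i), (ii), and (iii). Section~\ref{sec:bias} adds (iv$^*$), compares it with (iv), and treats the construction and estimation of maximal biases.

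\section{Frames and Collisions of ReLU Layers}\label{sec:frames}
Throughout, $I=\{1,\dots,m\}$ and $\Phi=(\phi_i)_{i\in I}$ is a \emph{frame}, that is, it spans $\RR^n$. For $J\subseteq I$ we put $\Phi_J=(\phi_j)_{j\in J}$, and $\mathcal B$ denotes the family of all $J$ for which $\Phi_J$ is a basis. Inequalities between vectors are entry-wise, $\inf\emptyset=+\infty$, and $K$ is non-empty.

\subsection{Rectifying frames and the maximal domain}
The indices that are \emph{active} at $x$, and the half-space on which $i$ is active, are
\[
I_x^\alpha=\{i\in I:\ip{x}{\phi_i}\ge\alpha_i\},\qquad
\Omega_i^\alpha=\{x\in\RR^n:\ip{x}{\phi_i}\ge\alpha_i\}.
\]

\begin{definition}[\cite{HEB24}]\label{def:rect}
The frame $\Phi$ is $\alpha$-rectifying on $K$ if $\Phi_{I_x^\alpha}$ spans $\RR^n$ for every $x\in K$.
\end{definition}

A family spans exactly when it contains a basis. Hence, as in \cite[Theorem 3.4]{HEB24},
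\begin{equation}\label{eq:domain}
\Kmax:=\bigcup_{J\in\mathcal B}\ \bigcap_{j\in J}\Omega_j^\alpha
=\{x\in\RR^n:\Phi_{I_x^\alpha}\text{ spans }\RR^n\}.
\end{equation}
This proves (ii)$\Leftrightarrow$(iii). It also shows that $\Kmax$ is closed.

\subsection{Collisions and injectivity}
All pairs of inputs with equal output can be written down explicitly.

\begin{lemma}[Collisions]\label{lem:collision}
For $z,h\in\RR^n$ we have $C_\alpha(z+h)=C_\alpha(z-h)$ if and only if
\begin{equation}\label{eq:collision}
|\ip{h}{\phi_i}|\le\relu(\alpha_i-\ip{z}{\phi_i})\qquad\text{for all }i\in I.
\end{equation}
If $z\in\Kmax$, the only solution is $h=0$. Otherwise there are arbitrarily short solutions $h\neq0$.
\end{lemma}

\begin{proof}
For real $a,b$,
\[
\relu(a+b)=\relu(a-b)\iff b=0\ \text{ or }\ a+|b|\le0\iff|b|\le\relu(-a).
\]
Taking $a=\ip{z}{\phi_i}-\alpha_i$ and $b=\ip{h}{\phi_i}$ gives \eqref{eq:collision}. The right side of \eqref{eq:collision} is zero for $i\in I_z^\alpha$ and positive otherwise. So every solution is orthogonal to $\Phi_{I_z^\alpha}$, and every sufficiently short vector orthogonal to $\Phi_{I_z^\alpha}$ is a solution. Now use \eqref{eq:domain}.
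\end{proof}

Both directions of (i)$\Leftrightarrow$(iii) follow.

\begin{theorem}[Sufficiency]\label{thm:I}
If $K\subseteq\Kmax$ is open or convex, then $C_\alpha$ is injective on $K$.
\end{theorem}

\begin{theorem}[Necessity]\label{thm:II}
If $K$ lies in the closure of its interior and $C_\alpha$ is injective on $K$, then $K\subseteq\Kmax$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:I}]
Let $x,y\in K$ have the same output. Each coordinate of $C_\alpha$ is monotone on the segment $[x,y]$, hence constant there. Choose $0<t\le\frac12$ such that $z=x+h\in K$, where $h=t(y-x)$. Both $z\pm h$ lie on the segment, so Lemma~\ref{lem:collision} gives $h=0$, that is, $x=y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:II}]
By Lemma~\ref{lem:collision}, $C_\alpha$ is not injective on any neighborhood of a point outside $\Kmax$. So the closed set $\Kmax$ contains the interior of $K$, and therefore contains $K$.
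\end{proof}

Open sets and convex sets with non-empty interior lie in the closure of their interior. Thus (i)--(iii) are equivalent for both classes, without (H). This includes the non-negative part of a closed ball centered at the origin, for which \cite{HEB24} obtains only sufficiency.

\section{Thresholds and Maximality of the Bias}\label{sec:bias}
We now fix $\Phi$ and $K$, and call $\alpha$ \emph{rectifying} if $\Phi$ is $\alpha$-rectifying on $K$. This notion, like $I_x^\alpha$ and $\Omega_i^\alpha$, also makes sense when some entries of $\alpha$ are $\pm\infty$. Lowering a rectifying bias keeps it rectifying. Two questions arise.
\begin{center}
\textit{\textbf{Q1:} Which inequalities describe the rectifying biases?}\\[4pt]
\textit{\textbf{Q2:} When do these inequalities reduce to $\alpha\le\ash$?}
\end{center}

\subsection{Bias thresholds}
A weight vector has to be active wherever the other active weights cannot replace it.

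\begin{definition}[Bias thresholds]\label{def:T}
For $i\in I$ let
\[
E_i(\alpha)=\big\{x\in K:\phi_i\notin\spn\Phi_{I_x^\alpha\setminus\{i\}}\big\},
\qquad
T_K(\alpha)_i=\inf_{x\in E_i(\alpha)}\ip{x}{\phi_i}.
\]
\end{definition}

The threshold $T_K(\alpha)_i$ involves only the entries $\alpha_j$ with $j\ne i$.

\begin{theorem}[Bias criterion]\label{thm:bias}
For any $K$, a bias $\alpha$ is rectifying if and only if $\alpha\le T_K(\alpha)$.
\end{theorem}

\begin{proof}
The inequality says that each $i$ is active on all of $E_i(\alpha)$. Equivalently, at every $x\in K$, each inactive $\phi_i$ lies in the span of the active ones. Since $\Phi$ spans $\RR^n$, this holds exactly when the active ones span $\RR^n$.
\end{proof}

This answers \textbf{\textit{Q1}} and completes the proof that (i), (ii), (iii), and (iv$^*$) are equivalent.

\subsection{The original bias condition}
For \textbf{\textit{Q2}} we need the notions of \cite[Section 3.2]{HEB24}.

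\begin{definition}[\cite{HEB24}]\label{def:sharp}
A most correlated basis for $x$ is a set $J\in\mathcal B$ that maximizes $\min_{j\in J}\ip{x}{\phi_j}$. Suppose it is unique for each $x\in K$, and denote it by $J^*(x)$. Put
\begin{align*}
K_i&=\{x\in K:i\in J^*(x)\},&(\afl)_i&=\inf_{x\in K_i}\ip{x}{\phi_i},\\
K_i^\sharp&=K_i\setminus\bigcap_{y\in K_i}\ \bigcup_{j\notin J^*(y)}\Omega_j^{\afl},&
(\ash)_i&=\inf_{x\in K_i^\sharp}\ip{x}{\phi_i}.
\end{align*}
The domain $K$ is bias-exact for $\Phi$ if no $K_i^\sharp$ is empty.
\end{definition}

Write $I_x^\flat$ for the active set at $x$ under the bias $\afl$. A point $x\in K_i$ lies in $K_i^\sharp$ if and only if $I_x^\flat\subseteq J^*(y)$ for some $y\in K_i$. Since $J^*(x)\subseteq I_x^\flat$ and all bases have $n$ elements, this means
\begin{equation}\label{eq:sharp}
K_i^\sharp=\{x\in K_i:I_x^\flat=J^*(x)\}.
\end{equation}
On a connected domain, assumption (H) turns out to exclude redundant frames altogether.

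\begin{theorem}[Connected domains and bases]\label{thm:connected}
Assume \textup{(H)}. If $K$ is connected, then $m=n$. If $m=n$, then for every $\alpha$ and $i$,
\[
T_K(\alpha)_i=(\ash)_i=\inf_{x\in K}\ip{x}{\phi_i}.
\]
\end{theorem}

\begin{proof}
For $J\in\mathcal B$, the points of $K$ for which $J$ is most correlated form a relatively closed set, because they are defined by weak inequalities between continuous functions. These finitely many sets cover $K$, and by uniqueness they are disjoint. If $K$ is connected, $J^*(x)$ is therefore a constant $J$. For $i\notin J$ we would have $K_i^\sharp\subseteq K_i=\emptyset$, so bias-exactness forces $J=I$, that is, $m=n$.

If $m=n$, then $E_i(\alpha)=K$ by linear independence, and $K_i^\sharp=K$ by \eqref{eq:sharp}.
\end{proof}

This proves part (a). It covers every strictly convex domain and every connected open domain. Its proof also shows that $m=n$ if the uniqueness in (H) is required on all of $\RR^n$ rather than on $K$. We turn to part (b).

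\begin{proposition}[Bounded domains]\label{prop:bounded}
Let $K$ be bounded and $m>n$. For every $b\in\RR^m$ there is a rectifying $\alpha\in\RR^m$ with $\alpha\not\le b$.
\end{proposition}

\begin{proof}
Fix $J\in\mathcal B$. Put $\alpha_j=\inf_{x\in K}\ip{x}{\phi_j}$ for $j\in J$, and $\alpha_i=b_i+1$ for $i\notin J$. The basis $\Phi_J$ is active on all of $K$, and $J\neq I$.
\end{proof}

If (H) holds and $K$ is bounded, then $\ash$ is finite, so we may take $b=\ash$. As $b$ is arbitrary, no other finite vector can repair (iv). The next example shows that this case occurs under (H), and that (iv) is not sufficient either.

\begin{ex}[Both implications fail]\label{ex:counter}
\upshape
Let $\Phi=(e_1,\,e_2,\,-e_1-e_2)$ in $\RR^2$, and let $K=P\cup Q\cup R$ be the union of the three open squares in the table. The middle columns give the ranges of the coefficients.
\[
\begin{array}{l|ccc|cc}
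&\ip{x}{\phi_1}&\ip{x}{\phi_2}&\ip{x}{\phi_3}&J^*(x)&I_x^\flat\\ \hline
P=(0,1)^2&(0,1)&(0,1)&(-2,0)&\{1,2\}&\{1,2,3\}\\
Q=(2,3)^2&(2,3)&(2,3)&(-6,-4)&\{1,2\}&\{1,2\}\\
R=(7,8)\times(-6,-5)&(7,8)&(-6,-5)&(-3,-1)&\{1,3\}&\{1,3\}
\end{array}
\]
Any two weights form a basis, and the smallest coefficient is never tied. So $J^*(x)$ is unique and is as listed. Hence $\afl=(0,0,-3)$, which gives the last column. By \eqref{eq:sharp},
\[
K_1^\sharp=Q\cup R,\qquad K_2^\sharp=Q,\qquad K_3^\sharp=R,\qquad \ash=(2,2,-3).
\]
Thus $K$ is bounded and open, and (H) holds.
\begin{itemize}
\item The bias $\alpha=\ash$ satisfies (iv). On $P$ we have $C_\alpha(x)=(0,\,0,\,3-x_1-x_2)$, which is not injective.
\item The bias $\alpha=(0,-6,0)$ violates (iv). On $K$ we have $C_\alpha(x)=(x_1,\,x_2+6,\,0)$, which is injective.
\end{itemize}
\end{ex}

\begin{remark}
\upshape
The two failures correspond to two steps in the proof of \cite[Theorem 3.12]{HEB24}. For sufficiency, the inequality $\ip{x}{\phi_j}\ge(\ash)_j$ is needed on $K_j$, but it is available only on $K_j^\sharp$. For necessity, one entry of $\ash$ is raised while the others stay fixed, but lowering the others can compensate.
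\end{remark}

\subsection{Construction and estimation of maximal biases}
Call a rectifying bias $\beta$ \emph{maximal} if no other rectifying bias $\gamma$ satisfies $\gamma\ge\beta$. Maximal biases, possibly with infinite entries, are found by raising one entry at a time.

\begin{proposition}[Maximal biases]\label{prop:sweep}
Start from a rectifying bias $\beta$. For $i=1,\dots,m$ in turn, replace $\beta_i$ by $T_K(\beta)_i$, using the current $\beta$. The result is a maximal bias above the initial one. Hence a bias is rectifying if and only if it lies below some maximal bias.
\end{proposition}

\begin{proof}
Suppose $\beta$ is rectifying before step $i$. By Theorem~\ref{thm:bias}, the step does not lower $\beta_i$. On $E_i(\beta)$ the vector $\phi_i$ stays active, and elsewhere in $K$ it lies in the span of the other active vectors. So the bias stays rectifying.

Let $\gamma$ be a rectifying bias above the final result, and let $\beta$ be the bias before step $i$. From $\gamma\ge\beta$ we get $E_i(\gamma)\supseteq E_i(\beta)$, so $\gamma_i\le T_K(\gamma)_i\le T_K(\beta)_i$. The last number is the final $i$-th entry. Thus $\gamma$ equals the final result.
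\end{proof}

In Example~\ref{ex:counter}, starting from $\afl$ gives the maximal bias $(2,0,-3)$. Exchanging the first two steps gives $(0,2,-3)$. The vector $\ash=(2,2,-3)$ makes both increases at once.

For completeness, we now prove the two estimates of \cite[Theorems 3.13 and 3.15]{HEB24}. The arguments are those of \cite{HEB23,HEB24}, in condensed form.

\subsubsection*{Approach A: Sampling}
Let $X\subseteq K$ be finite, with covering radius $\rho=\sup_{x\in K}\min_{y\in X}\|x-y\|<\infty$. Put $w=(\|\phi_i\|)_{i\in I}$.

\begin{proposition}\label{prop:sampling}
If $\Phi$ is $\beta$-rectifying on $X$, then it is $(\beta-\rho w)$-rectifying on $K$.
\end{proposition}

\begin{proof}
Given $x\in K$, choose $y\in X$ with $\|x-y\|\le\rho$. The vectors $\phi_i$ with $i\in I_y^\beta$ span $\RR^n$ and satisfy $\ip{x}{\phi_i}\ge\ip{y}{\phi_i}-\rho w_i\ge\beta_i-\rho w_i$.
\end{proof}

The iteration in \cite{HEB24} lowers the bias until a most correlated basis is active at each sample, so the proposition applies to its output. For $m=n$, Theorems~\ref{thm:bias} and~\ref{thm:connected} then give the error bound
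\[
\alpha_X^\flat-\rho w\le\ash\le\alpha_X^\flat .
\]

\subsubsection*{Approach B: Facets}
Suppose that $0$ is an interior point of the convex hull of $\Phi$, and let $F$ range over the facets of this polytope.

\begin{proposition}\label{prop:polytope}
The bias $\alpha_K^\Delta$ with entries
\[
(\alpha_K^\Delta)_i=\inf\{\ip{x}{\phi_i}:x\in K\cap\cone(F)\text{ for some facet }F\ni\phi_i\}
\]
is rectifying.
\end{proposition}

\begin{proof}
Every ray from $0$ meets a facet, so each $x\in K$ lies in some $\cone(F)$. All $\phi_i\in F$ are then active at $x$. Their affine hull is a hyperplane that misses $0$, so they span $\RR^n$.
\end{proof}

\subsubsection*{Remarks on the scope}
Both estimates give rectifying biases, so in general they cannot approximate $\ash$. In Example~\ref{ex:counter}, every rectifying bias has $\alpha_1<1$ or $\alpha_2<1$ because of $P$, whereas $\ash=(2,2,-3)$.

Parts (a) and (b) leave out unbounded disconnected domains with $m>n$. There (iv$^*$) remains exact, while (iv) may or may not be. In both of the following cases, (H) holds and $\afl=\ash=0$ by \eqref{eq:sharp}.
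\begin{itemize}
\item For $\Phi=(1,-1)$ and $K=\RR\setminus\{0\}$, the bias $(1,-1)$ is rectifying and violates (iv).
\item For the frame of Example~\ref{ex:counter}, let $K$ consist of all points with two positive coefficients. Every $\alpha\le0$ is rectifying. If $\alpha_1>0$, only $\phi_2$ is active at $(\alpha_1/2,t)$ for large $t$, and the other indices are symmetric. So here (iv) is equivalent to (ii).
\end{itemize}

Finally, (iv$^*$) is a characterization and not a fast algorithm. Deciding injectivity is coNP-complete already for $K=\RR^n$ \cite{FGS}.

\section{Conclusion}
One scalar equivalence describes all collisions of a ReLU layer. It yields the weight and domain characterizations of injectivity on open sets and on convex sets with interior points. The bias characterization of \cite{HEB24} is valid for bases, which are the only frames its assumptions allow on connected domains. It fails for every redundant frame on a bounded domain, because the largest possible value of one bias entry depends on the others. Condition (iv$^*$) accounts for this dependence and restores the equivalence for all frames.

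\end{document}
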